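# Long-Horizon Accuracy of Empirical-Residual Impulse Responses without Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical-quantile estimator of a recursive nonlinear impulse response drives the fitted model with finitely many residuals. If the true model forgets a shock because its noise is continuous, and not because its paths contract, this discrete model has no evident reason to forget. We determine for how long it reproduces the true decay. For a class of geometrically ergodic Lipschitz autoregressions that includes bistable and chaotic models, the error at horizon $h$ is $O_{\mathbb P}(T^{-1/2})\rho^{\min(h,cT)}$ uniformly in $h$, with $\rho<1$ and $c>0$. Up to horizon $cT$, the fitted response recovers the rates and amplitudes of the leading exponential modes at rate $\sqrt T$. This gives Gaussian inference for the log response at horizons proportional to the sample size, and for the cumulative multiplier under truncations ranging from logarithmic to exponential in $T$. The order $T$ is sharp, even in smooth models. In a Lipschitz model, the estimator can report a permanent effect of a transitory shock.

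## 1 Introduction

### 1.1 The unresolved long-horizon problem

Vianna (2026) estimates the normal-rank impulse response of Gouriéroux and Lee (2023) by feeding residual order statistics into a fitted nonlinear transition. No smoothing is needed for inference at a fixed horizon. The primitive conditions of that paper require contraction, and its Appendix A.5 identifies products of path derivatives as an obstacle to longer horizons.

A model can forget a shock in two ways. The shocked and unshocked paths may approach each other, or continuous noise may make their distributions overlap while the paths stay apart. The usual ergodic theory for models with tipping points or chaotic dynamics rests on the second mechanism. The empirical-quantile estimator removes it. Its transition law is purely atomic and stays at maximal total variation distance from an atomless true law.

We therefore ask whether the fitted recursion still forgets a shock at the correct rate, and for how many periods. A uniform error bound of order $T^{-1/2}$ cannot answer this question, because the response itself falls below that level after $O(\log T)$ periods.

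### 1.2 Contributions

The answer is that $T$ residuals support a number of periods of order $T$.

First, we show that the estimation error decays geometrically until horizon $cT$ and remains exponentially small afterwards. On the first range, the fitted response has the same leading modes as the true response, up to root-$T$ errors in their coefficients. The residuals are generated by an arbitrary root-$T$ consistent estimator, the innovations need only finitely many moments, and the path derivatives may grow exponentially.

Next, we derive Gaussian limits and feasible intervals for the long-horizon log response and the cumulative multiplier. They require no bandwidth and no path derivatives.

Finally, we show that the range and the exponentially small error floor are sharp up to constants. In one example, moving each residual by only $O(1/T)$ shortens the range to order $\log T$. Closeness of the residual law to the innovation law therefore cannot explain the result. Our proof uses the randomness of the residuals through a moment bound for V-statistics whose order is proportional to $T$.

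### 1.3 Relation to the literature

Simulated nonlinear responses go back to Koop, Pesaran and Potter (1996). Guo, Bai and An (1999) study multi-step prediction from the empirical residual law. To obtain an ergodic fitted process without contraction, Franke et al. (2002) and Wu and Politis (2023) smooth that law.

The closest general bounds come from Markov chain perturbation theory. Rudolf and Schweizer (2018, Theorem 3.1) bound the error at every horizon by a multiple of the one-step Wasserstein error. That bound does not decay with the horizon. The spectral stability theory of Keller and Liverani (1999) and Ferré, Hervé and Ledoux (2013) gives decay, but its conclusion of a spectral gap can be false for our fitted operator (Proposition 4.1). We use an argument of their type only to vary the parameter under the true innovation law.

Several other ingredients have precedents. Counting repeated indices in moments of V-statistics is classical (von Mises, 1947), and Minsker (2022) treats U-statistics of growing order. Removing a finite-rank part and controlling scalar products with powers of the remainder resembles the analysis of matrix outliers in Tao (2013). Our change of measure is a quantitative form of Le Cam's contiguity argument that does not discretize the estimator. The counterexamples adapt the abelian obstruction to expansion of random Cayley graphs (Alon and Roichman, 1994).

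### 1.4 Organization

Section 2 defines the response and its estimator. Section 3 gives the long-horizon theory, Section 4 shows that it is sharp, and Section 5 concludes. Primitive conditions and proofs are in the appendices.

## 2 Population response and empirical-quantile recursion

### 2.1 A scalar model that displays the problem

Consider
$$
Y_t=\beta_0\sin Y_{t-1}+U_t,\qquad \beta_0=3,\qquad U_t\sim\mathcal N(0,\sigma^2). \tag{1}
$$
For large $\sigma$, the Lyapunov exponent $\mathbb E\log|3\cos Y_t|$ is close to $\log(3/2)>0$, so path derivatives grow exponentially. The mean response nevertheless decays geometrically, because integration against the Gaussian density damps high frequencies. An average over $T$ residuals does not damp all of them. Appendix A.2 verifies our conditions for this model.

### 2.2 Structural response in the general model

Let $Y_t=g(Y_{t-1},U_t;\beta_0)$ take values in a closed set $\mathsf Y\subset\mathbb R^d$, with $\beta_0$ finite-dimensional. The innovations are i.i.d., independent of past states, and take values in a product $\mathsf U\subset\mathbb R^n$ of closed sets. Their components are independent, with continuous distribution functions $F_i$ and joint law $F$.

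The shock applies $\tau_\delta(p)=\Phi(\Phi^{-1}(p)+\delta)$ to the impact rank of the first component. This replaces $F_1$ by $\tau_{-\delta}\circ F_1$, and we write $F^\delta$ for the resulting product law. Fix $\delta$, an initial state $y$, and a Lipschitz outcome $a:\mathsf Y\to\mathbb R$. Define
$$
P_\beta f(x)=\int f(g(x,u;\beta))\,F(du),\qquad 
\eta f=\int f(g(y,u;\beta_0))\,(F^\delta-F)(du).
$$
With $P=P_{\beta_0}$, the population response is $\psi_h=\eta P^{h-1}a$.

### 2.3 Empirical-quantile estimator

The residual $U_t(\beta)=G(Y_t,Y_{t-1};\beta)\in\mathsf U$ returns the innovation whenever the sample is generated with parameter $\beta$. Let $\hat F_\beta$ be the product of the marginal empirical laws of $U_1(\beta),\dots,U_T(\beta)$. Define $\hat P_\beta$ like $P_\beta$, with $\hat F_\beta$ in place of $F$.

Given $\hat\beta$, put $\hat F=\hat F_{\hat\beta}$ and $\hat P=\hat P_{\hat\beta}$, and define $\hat\eta$ from $(\hat\beta,\hat F)$. Then
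$$
\hat\psi_h=\hat\eta\hat P^{h-1}a
$$
is the estimator of Vianna (2026) with exact integration over the simulation ranks.

## 3 Long-horizon inference with empirical residual quantiles

Let $V(x)=1+|x|$ and $w(u)=\prod_i(1+|u_i|)$. For a measurable function $f$, set
$$
\|f\|_j=\sup_x\frac{|f(x)|}{V(x)^j},\qquad [f]_j=\inf_{z\in\mathbb C}\|f-z\|_j,\qquad
\operatorname{Lip}_j f=\sup_{x\ne x'}\frac{|f(x)-f(x')|}{\{V(x)+V(x')\}^j|x-x'|}.
$$
The constant $C$ may change between lines. A factor written $O_{\mathbb P}(\cdot)$ in an inequality does not depend on the horizon.

**Assumption 3.1 (Dynamics).** There are $s\ge1$, $r\in(0,1)$ and a closed ball $\mathcal B$ centered at $\beta_0$ such that the following hold for $\beta,\beta'\in\mathcal B$ and $j\in\{s,s+1\}$.

(i) The transition satisfies
$$
\begin{aligned}
|g(x,u;\beta)-g(x',u;\beta)|&\le Cw(u)|x-x'|,\\
|g(x,u;\beta)-g(x,u';\beta')|&\le CV(x)\{|u-u'|+w(u)|\beta-\beta'|\}.
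\end{aligned}
$$

(ii) $|g(x,u;\beta)|\le b(u)|x|+Cw(u)$, where $b\ge0$ is Lipschitz and $\mathbb E\,b(U_t)^j<r$.

(iii) For some $k_0\ge1$ and all $f$, $\operatorname{Lip}_j(P_\beta^{k_0}f)\le C\|f\|_j$.

(iv) There are $m\ge0$ distinct complex numbers $\lambda_i$ with $r<|\lambda_i|<1$, functions $\phi_i$ with $\|\phi_i\|_s<\infty$, and complex measures $\nu_i$ with $|\nu_i|(V^{s+2})<\infty$, such that
$$
P\phi_i=\lambda_i\phi_i,\qquad \nu_iP=\lambda_i\nu_i,\qquad \nu_i\phi_l=\mathbf 1\{i=l\}.
$$
With $R=\sum_i\lambda_i\phi_i\nu_i$ and $N=P-R$, we have $[N^kf]_j\le Cr_0^k[f]_j$ for some $r_0<r$.

Part (i) allows any Lipschitz constant. Part (ii) restricts only distant states, and $b=0$ in model (1). Part (iii) says that the true noise smooths. With $m=0$, part (iv) is geometric ergodicity, and taking $m>0$ singles out the slowest modes. Parts (iii) and (iv) are not assumed for the fitted innovation law.

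Part (iv) gives
$$
\psi_h=\sum_{i=1}^m\alpha_i\lambda_i^{h-1}+e_h,\qquad \alpha_i=(\eta\phi_i)(\nu_ia),\qquad |e_h|\le Cr^h. \tag{2}
$$

**Assumption 3.2 (Sampling).**

(i) The process $(Y_t,U_t)$ is stationary and ergodic, and $\hat\beta-\beta_0=O_{\mathbb P}(T^{-1/2})$. On $\mathcal B$,
$$
1+|U_t(\beta)|\le D_t,\qquad |U_t(\beta)-U_t(\beta')|\le D_t|\beta-\beta'|,
$$
where $D_t$ is a fixed function of $(Y_{t-1},U_t)$ and $\mathbb ED_t^q<\infty$ for some $q>2s+4$.

(ii) Let $\mathbb P_\beta$ be the law of $(Y_0,\dots,Y_T)$ when the transitions use $\beta$ and the laws of $Y_0$ and $U_t$ are unchanged. Then $\mathbb P_{\beta_0}\ll\mathbb P_\beta$ and, for every $K$,
$$
\sup_{|\beta-\beta_0|\le K/\sqrt T}\frac{d\mathbb P_{\beta_0}}{d\mathbb P_\beta}=O_{\mathbb P}(1).
$$

The likelihood is used only in the proof. Proposition A.3 verifies both assumptions for location–scale models without contraction.

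The next proposition controls all powers of the fitted remainder $\hat N=\hat P-R$ up to order $T$.

**Proposition 3.3 (Powers of the fitted transition).** *Under Assumptions 3.1 and 3.2, for each $\rho\in(r,1)$ there is $c>0$ such that, for every $f$ with $\|f\|_s+\operatorname{Lip}_sf<\infty$,*
$$
\max_{0\le k\le cT}\rho^{-k}\,[\hat N^kf-N^kf]_{s+1}=O_{\mathbb P}(T^{-1/2}).
$$

**Theorem 3.4 (Long-horizon accuracy).** *Suppose Assumptions 3.1 and 3.2 hold. Choose $\rho,\bar\rho\in(r,1)$ with $\rho<|\lambda_i|<\bar\rho$ for all $i$. There is $c>0$ such that the following hold, uniformly over $y$ in any bounded set.*

*(a) There are random $\hat\lambda_i$, $\hat\alpha_i$ and $\hat e_h$ with $\hat\psi_h=\sum_i\hat\alpha_i\hat\lambda_i^{h-1}+\hat e_h$ and*
$$
\sum_{i=1}^m\big(|\hat\lambda_i-\lambda_i|+|\hat\alpha_i-\alpha_i|\big)+\max_{h\le cT}\rho^{-h}|\hat e_h-e_h|=O_{\mathbb P}(T^{-1/2}).
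$$
*The $\hat\lambda_i$ do not depend on $(y,a,\delta)$.*

*(b) Simultaneously for all $h\ge1$,*
$$
|\hat\psi_h-\psi_h|\le O_{\mathbb P}(T^{-1/2})\,\bar\rho^{\,\min(h,cT)}.
$$

Distributional results require differentiability and a regular first stage.

**Assumption 3.5 (First-order regularity).** We have $\mathsf U=\mathbb R^n$, the maps $g$ and $a$ have continuously differentiable extensions, and $U_t(\cdot)$ is differentiable at $\beta_0$. Moreover,
$$
\sqrt T(\hat\beta-\beta_0)=T^{-1/2}\sum_tL_t+o_{\mathbb P}(1),
$$
where $L_t$ is a fixed square-integrable function of $(Y_{t-1},U_t)$ with $\mathbb E[L_t\mid Y_{t-1}]=0$.

For each fixed $h$, there is then a stationary, square-integrable martingale difference sequence $Z_{h,t}$ such that
$$
\sqrt T(\hat\psi_h-\psi_h)=T^{-1/2}\sum_{t=1}^TZ_{h,t}+o_{\mathbb P}(1). \tag{3}
$$
This is the representation of Vianna (2026, Theorem 3.4). Appendix B.2 verifies it under the present assumptions.

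**Corollary 3.6 (Gaussian limits).** *Suppose Assumptions 3.1, 3.2 and 3.5 hold.*

*(a) Let $m=1$ and $\alpha_1\neq0$. If $h_T\to\infty$ and $h_T\le cT$, then*
$$
\frac{\sqrt T}{h_T}\log\left|\frac{\hat\psi_{h_T}}{\psi_{h_T}}\right|\xrightarrow{d}\mathcal N(0,v^2),\qquad v^2=\lim_{h\to\infty}\frac{\mathbb EZ_{h,t}^2}{h^2\psi_h^2}.
$$
*The variance $v^2$ is the same for all $(y,a,\delta)$ with $\alpha_1\ne0$.*

*(b) For any $m$, if $\sqrt T\bar\rho^{H_T}\to0$ and $H_T\bar\rho^{\,cT}\to0$, then*
$$
\sqrt T\Big(\sum_{h\le H_T}\hat\psi_h-\sum_{h\ge1}\psi_h\Big)\xrightarrow{d}\mathcal N(0,\omega^2),\qquad \omega^2=\lim_{H\to\infty}\mathbb E\Big(\sum_{h\le H}Z_{h,t}\Big)^2.
$$

*Both variance limits exist and are finite.*

### 3.1 Interpretation of the horizon regimes

Table 1 describes a response with one dominant mode and $v>0$, as $h\to\infty$.

**Table 1. Accuracy of the fitted response**

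| Horizon | Behavior |
|---|---|
| $h=o(\sqrt T)$ | $\lvert\hat\psi_h/\psi_h\rvert$ converges to one. |
| $h/\sqrt T$ has a finite positive limit | The ratio has a lognormal limit. |
| $\sqrt T\ll h\le cT$ | The ratio does not converge to one, but $h^{-1}\log\lvert\hat\psi_h\rvert$ remains root-$T$ accurate. |
| $h$ a large multiple of $T$ | The fitted decay rate can be inconsistent (Section 4). |

The numbers $\hat\lambda_i$ need not be the leading eigenvalues of $\hat P$. In Proposition 4.1, the fitted response decays at a rate near $1/2$ for order $T$ periods, although the fitted chain is not ergodic.

### 3.2 Derivative-free feasible inference

Simulated path derivatives are unstable at long horizons in models such as (1). The block method of Ibragimov and Müller (2010) avoids them. Split the sample into a fixed number $B\ge2$ of consecutive blocks of equal length. Re-estimate the model in each block, and compute either $\log|\hat\psi_{h_T}|$ or $\sum_{h\le H_T}\hat\psi_h$. Let $\bar\theta$ and $\hat s$ be the mean and sample standard deviation of the $B$ values.

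**Corollary 3.7 (Feasible intervals).** *Suppose the relevant part of Corollary 3.6 applies with $T$ replaced by the block length, and its limiting variance is positive. Then $\bar\theta\pm t_{B-1,1-\alpha/2}\,\hat s/\sqrt B$ covers $\log|\psi_{h_T}|$, respectively $\sum_{h\ge1}\psi_h$, with probability tending to $1-\alpha$.*

These results concern sampling error. An average over $S$ simulated paths adds an error $O_{\mathbb P}(S^{-1/2})$, which need not decay with $h$. Plain simulation may therefore require exponentially many paths to evaluate a very long-horizon log response.

## 4 What changes at longer horizons

In both examples, $\delta>0$ and the transition is known. The failures come only from the discreteness of the fitted innovation law.

**Proposition 4.1 (A spurious permanent effect).** *There is a scalar model satisfying Assumptions 3.1 and 3.2 with $m=1$, in which $\psi_h=\alpha_12^{1-h}$ for $h\ge2$, with $\alpha_1>0$, and the following hold with probability tending to one.*

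*(a) $\hat\psi_h\ge50^{-T}$ for every odd $h$, and $\sum_{h\le H}\hat\psi_h\ge H\,50^{-T}$ for every $H$.*

*(b) Each residual can be moved by at most $2/T$ so that the resulting estimate is at least $T^{-2}$ at every odd horizon.*

By part (a), the fitted decay rate is inconsistent at odd horizons beyond $6T$. The floor in Theorem 3.4(b) cannot be removed, and neither can the exponential limit on $H_T$ in Corollary 3.6(b).

Part (b) shows why generated residuals need care. Errors of size $1/T$ can destroy the result at logarithmic horizons. The actual estimation errors are typically larger, of size $T^{-1/2}$, and Theorem 3.4 shows that they do not.

This example has singular innovations. Smoothness does not extend the order of the range.

**Proposition 4.2 (Sharpness in a smooth model).** *There is a model satisfying Assumptions 3.1, 3.2 and 3.5, with compact state space, an analytic transition, a $C^\infty$ innovation density and a $C^2$ outcome, such that with probability tending to one,*
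$$
\sup_y|\hat\psi_h|\ge(T/h)^{CT}\qquad\text{for every }h\ge64T.
$$

Here $\sup_y|\psi_h|\le Cr^h$. At $h=KT$ the lower bound is $K^{-CT}$, which dominates $\bar\rho^{KT}$ when $K$ is large. For each $\bar\rho<1$, Theorem 3.4(b) is therefore false with a sufficiently large $c$.

## 5 Conclusion

An unsmoothed residual recursion reproduces the decay of a nonlinear response for a number of periods proportional to the sample size, even when its paths diverge. No larger order is possible under our assumptions. Beyond that range, the remaining error is exponentially small in $T$.

We have not optimized the constant $c$, and the assumptions exclude discontinuous transitions. The smooth example loses exponential decay. We leave open whether a smooth model can also produce a permanent fitted effect.

## Appendix A. Operator bounds and primitive sufficient conditions

### A.1 Products of transition operators

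Let $\mathcal M_j$ and $\mathcal L_j$ be the spaces with norms $\|f\|_j$ and $\|f\|_j+\operatorname{Lip}_jf$. Put $M=2\mathbb ED_t^q$ and $\mathcal A=\{T^{-1}\sum_tD_t^q\le M\}$, so that $\mathbb P(\mathcal A)\to1$.

Write $N_\beta=P_\beta-R$ and $\Delta_\beta=\hat P_\beta-P_\beta$. Since $\lambda_i\ne1$, we have $\nu_i1=0$ and $N_\beta1=1$. Also $N\phi_i=0$ and $\nu_iN=0$.

**Lemma A.1 (Exponential bounds).** *Let $j\in\{s,s+1\}$, and let $A_\beta$ be a product of $k$ factors from $\{P_\beta,\hat P_\beta,R\}$. On $\mathcal A$, its norms on $\mathcal M_j$, $\mathcal M_{j+1}$ and $\mathcal L_j$ are at most $C^k$, and*
$$
\|(A_\beta-A_{\beta'})f\|_{j+1}\le C^k|\beta-\beta'|\,\|f\|_{\mathcal L_j}.
$$
*If no factor is $\hat P_\beta$, the bounds are deterministic.*

*Proof.* Assumption 3.1(i)–(ii) gives $V(g(x,u;\beta))\le CV(x)w(u)$. It also gives $\operatorname{Lip}_jf(g(\cdot,u;\beta))\le Cw(u)^{j+1}\operatorname{Lip}_jf$ and
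$$
|f(g(x,u;\beta))-f(g(x,u';\beta'))|\le C(\operatorname{Lip}_jf)V(x)^{j+1}\{w(u)+w(u')\}^j\{|u-u'|+w(u)|\beta-\beta'|\}. \tag{4}
$$
Integrate these bounds, coupling $\hat F_\beta$ and $\hat F_{\beta'}$ through common time indices in each component. This proves the claims for one factor $P_\beta$ or $\hat P_\beta$. The operator $R$ maps $\mathcal M_{s+2}$ into $\mathcal L_s$, because $\phi_i=\lambda_i^{-k_0}P^{k_0}\phi_i$. Products follow by telescoping. ∎

**Lemma A.2 (Decay near the true parameter).** *After shrinking $\mathcal B$, for all $\beta\in\mathcal B$, $k\ge0$ and $j\in\{s,s+1\}$,*
$$
[N_\beta^kf]_j\le Cr^k[f]_j,\qquad \operatorname{Lip}_s(N_\beta^kf)\le Cr^k\|f\|_{\mathcal L_s}.
$$

*Proof.* We use the identity
$$
N_\beta^k=P_\beta^k-\sum_{l<k}P_\beta^lRN_\beta^{k-1-l}. \tag{5}
$$
At $k=k_0$, it shows that $N_\beta^{k_0}:\mathcal M_j\to\mathcal L_j$ is bounded uniformly in $\beta$.

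Choose $\kappa<r$ larger than $r_0$, $\mathbb Eb^s$ and $\mathbb Eb^{s+1}$. Assumption 3.1(ii) gives $P_\beta^kV^j\le\kappa^kV^j+C$. Thus $|\phi_i|\le C|\lambda_i|^{-l}(\kappa^lV^s+1)$ for every $l$. Consequently $|\phi_i|\le\epsilon V^s+C_\epsilon$ for every $\epsilon>0$.

For fixed $k$ and $\|f\|_{\mathcal L_j}\le1$, equation (5) and Lemma A.1 now give
$$
|N_\beta^kf|\le2\kappa^kV^j+C_k,\qquad |N_\beta^kf-N^kf|\le C_k|\beta-\beta_0|V^{j+1}.
$$
Use the first bound, at $\beta$ and at $\beta_0$, where $V$ is large, and the second elsewhere. This yields $\|N_\beta^kf-N^kf\|_j\le5\kappa^k$ on a neighborhood of $\beta_0$ that depends on $k$.

On that neighborhood, $[N_\beta^{k+k_0}f]_j\le C\kappa^k[f]_j$ for all $f\in\mathcal M_j$, with $C$ independent of $k$. Fix $k$ with $C\kappa^k\le r^{k+k_0}$, shrink $\mathcal B$, and iterate to obtain the first claim. The second follows from $\operatorname{Lip}_s(N_\beta^{k_0}f)\le C[f]_s$, with Lemma A.1 covering powers below $k_0$. ∎

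### A.2 Primitive conditions for the scalar location–scale model

**Proposition A.3.** *Let $g(x,u;\beta)=\mu(x;\beta)+\sigma(x;\beta)u$ on $\mathbb R$, and let $q>6$. Suppose that, uniformly on $\mathcal B$:*

*(i) The innovation density is $e^{\ell}$, with $\ell''$ bounded and continuous, and $\mathbb E|U_t|^q<\infty$.*

*(ii) The functions $\mu$ and $\sigma$ are Lipschitz in $x$ and twice continuously differentiable in $\beta$, and $\inf\sigma>0$. The first two $\beta$-derivatives of $\mu$ are bounded by $CV(x)$, and those of $\log\sigma$ by $C$.*

*(iii) $|\mu|\le b_0|x|+C$ and $\sigma\le b_1|x|+C$, where $\mathbb E(b_0+b_1|U_t|)^q<1$.*

*Then Assumption 3.1 holds with $s=1$, $m=0$ and some $r<1$. Assumption 3.2 holds for the stationary solution and any root-$T$ consistent estimator.*

*Proof.* Parts (i) and (ii) of Assumption 3.1 are immediate for $r$ near one. The location and scale scores of the transition density are bounded by $Cw(u)^2$. Integrating them along the segment between the location–scale pairs at $x$ and $x'$ gives part (iii) with $k_0=1$.

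The transition density is positive and continuous, so the chain is irreducible and aperiodic, and compact sets are small. For $j\in\{1,2,q\}$, we have $PV^j\le\kappa V^j+C$ with $\kappa<1$. These properties imply geometric convergence in the $V^j$-weighted operator norm and a finite stationary $V^j$ moment (Meyn and Tweedie, 2009, Theorem 16.0.1). This proves part (iv).

The residual and its first two derivatives are bounded by $D_t=C\{V(Y_{t-1})+|U_t|\}$. The log-likelihood increment $\ell(U_t(\beta))-\log\sigma(Y_{t-1};\beta)$ therefore has Hessian bounded by $CD_t^2$. Its gradient at $\beta_0$ is a square-integrable martingale difference, since $\mathbb E\ell'(U_t)=0$ and $\mathbb EU_t\ell'(U_t)=-1$. Taylor's formula proves Assumption 3.2(ii). ∎

Model (1) satisfies these conditions. For large $\sigma$, it also satisfies Assumption 3.1 with $m=1$, as follows.

The operator $P$ maps $\mathcal M_j$ boundedly into the continuous $2\pi$-periodic functions, and $Pe^{ikx}=e^{-k^2\sigma^2/2}e^{3ik\sin x}$. On that space modulo constants, $e^{\sigma^2/2}P$ converges in norm to the operator that retains $k=\pm1$. The only nonzero eigenvalue of the limit is the simple eigenvalue $2\mathsf J_1(3)\approx0.68$, where $\mathsf J_1$ is the Bessel function. Thus $P$ has a simple dominant eigenvalue $\lambda_1$ modulo constants.

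Its left eigenvector $\tilde\nu$ on the circle lifts to $\nu_1=\lambda_1^{-1}\tilde\nu P$, which has Gaussian tails. For $a(x)=x$, we have $\nu_1a=3\lambda_1^{-1}\tilde\nu(\sin)\ne0$. The function $\delta\mapsto\eta\phi_1$ is analytic and nonconstant, so $\alpha_1\ne0$ outside a discrete set of shock sizes. Finally, the stationary density modulo $2\pi$ converges uniformly to a constant, which gives the Lyapunov exponent stated in Section 2.1.

## Appendix B. Generated residuals and empirical quantiles

### B.1 Weighted control of ordinary and shifted marginals

Let $\gamma=\tau_{-\delta}$, allowing $\delta=0$. Its derivative $\gamma'(p)=\exp\{\delta\Phi^{-1}(p)-\delta^2/2\}$ is at most $C_\epsilon\{p(1-p)\}^{-\epsilon}$ for every $\epsilon\in(0,1)$. Integration gives
$$
|\gamma(p')-\gamma(p)|\le C_\epsilon|p'-p|\{p(1-p)\}^{-\epsilon}. \tag{6}
$$
Let $F_{i,T}$ be the empirical distribution function of the true innovations $U_{it}$, and put $\hat U_t=U_t(\hat\beta)$.

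**Lemma B.1.** *For each component $i$,*
$$
\int w(u)^{s+1}\,|\gamma(\hat F_i(u))-\gamma(F_i(u))|\,du=O_{\mathbb P}(T^{-1/2}). \tag{7}
$$
*Consequently, uniformly in $f$ and in bounded $y$,*
$$
\|\Delta_{\hat\beta}f\|_{s+1}+|(\hat\eta-\eta)f|\le O_{\mathbb P}(T^{-1/2})\operatorname{Lip}_sf,\qquad |\hat\eta f|\le O_{\mathbb P}(1)[f]_{s+1}. \tag{8}
$$

*Proof.* With $F_{i,T}$ in place of $\hat F_i$, inequality (6) bounds the mean of the integral by
$$
CT^{-1/2}\int w^{s+1}\{F_i(1-F_i)\}^{1/2-\epsilon}\,du.
$$
This integral is finite for small $\epsilon$, since $q>2s+4$.

Let $W(u)=\int_0^uw^{s+1}$. In terms of quantile functions,
$$
\int w^{s+1}|\gamma(\hat F_i)-\gamma(F_{i,T})|\,du=\int_0^1|W(\hat F_i^{-1})-W(F_{i,T}^{-1})|\,\gamma'\,dp.
$$
Sorting does not increase Euclidean distance. Cauchy–Schwarz therefore bounds the right side by $\|\gamma'\|_{L^2}|\hat\beta-\beta_0|(T^{-1}\sum_tD_t^{2s+4})^{1/2}$. This proves (7).

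The law $\gamma\circ F_i$ has a finite moment of order $s+2$, again by Cauchy–Schwarz. By (7), the corresponding moment of $\gamma\circ\hat F_i$ is $O_{\mathbb P}(1)$. Together with $\hat\eta1=0$, this gives the last bound in (8). For the first bound, change the parameter and then one marginal at a time. Use (4), the quantile coupling, and the scalar inequality $\{w(u)+w(u')\}^s|u-u'|\le C|W(u)-W(u')|$. ∎

### B.2 The fixed-horizon expansion

*Proof of (3).* First consider one component, drop its index, and write $J_t$ for the derivative of its residual at $\beta_0$. Let $\Upsilon$ be a $C^1$ function with $|\Upsilon'|\le Cw$. We claim that
$$
\int\Upsilon\,d(\gamma\circ\hat F-\gamma\circ F)=\frac1T\sum_t\zeta(U_t)+\mathbb E\big[\Upsilon'(U_t)\gamma'(F(U_t))J_t\big](\hat\beta-\beta_0)+o_{\mathbb P}(T^{-1/2}), \tag{9}
$$
where
$$
\zeta(U)=\int_{0<F<1}\Upsilon'(u)\gamma'(F(u))\big[F(u)-\mathbf 1\{U\le u\}\big]du.
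$$
This variable is centered, and it is square integrable by Minkowski's inequality.

For the change from $F$ to $F_T$, integrate by parts. At each $u$ with $0<F(u)<1$,
$$
\sqrt T\,\mathbb E|\gamma(F_T)-\gamma(F)-\gamma'(F)(F_T-F)|\to0,
$$
by differentiability and the uniform integrability supplied by (6). This expectation is bounded by $C\{F(1-F)\}^{1/2-\epsilon}$. Dominated convergence gives the first term of (9).

For the change from $F_T$ to $\hat F$, put $U_t^\theta=U_t+\theta(\hat U_t-U_t)$. Ties occur at only finitely many $\theta$. If $U_t^\theta$ has rank $l$, let $\varpi_t^\theta=T\{\gamma(l/T)-\gamma((l-1)/T)\}$. The change equals
$$
\int_0^1\frac1T\sum_t\varpi_t^\theta\,\Upsilon'(U_t^\theta)(\hat U_t-U_t)\,d\theta.
$$

We have $\max_t|\hat U_t-U_t|=o_{\mathbb P}(1)$. By Glivenko–Cantelli and uniform continuity of $F$, the normalized ranks approach $F(U_t)$ uniformly in $t$ and $\theta$. The function $\gamma'$ is continuous on $(0,1)$, and the fourth-power averages of $\varpi_t^\theta$ and $\gamma'(F(U_t))$ are $O_{\mathbb P}(1)$. Hence these two arrays agree asymptotically in empirical mean square, uniformly in $\theta$.

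Likewise, $\Upsilon'(U_t^\theta)(\hat U_t-U_t)$ differs from $\Upsilon'(U_t)J_t(\hat\beta-\beta_0)$ by $o_{\mathbb P}(T^{-1/2})$ in empirical $L^2$. This follows from the ergodic theorem and dominated convergence of the difference quotients, whose envelope is $CD_t^2$. Cauchy–Schwarz and the ergodic theorem complete (9).

The outcome of an $h$-step path is $C^1$ in $\beta$ and its $nh$ scalar innovations, with gradient bounded by $C_h\prod_lw(u_l)$. In each of the shocked and unshocked means, replace $\hat\beta$ and the $nh$ fitted marginals by their population values, one at a time. By (7), these marginals converge weakly with bounded third moments. The parameter step therefore contributes a constant vector times $\hat\beta-\beta_0$, up to $o_{\mathbb P}(T^{-1/2})$.

Each remaining step is the left side of (9) with a random function $\Upsilon_T$, obtained by integrating out the other coordinates. Its derivative is $O_{\mathbb P}(1)w$ and converges locally uniformly to the population derivative $\Upsilon'$. Thus $\sup|\Upsilon_T'-\Upsilon'|/w^2=o_{\mathbb P}(1)$, and (7) allows us to replace $\Upsilon_T$ by $\Upsilon$. Summing gives (3), with $Z_{h,t}$ equal to a linear function of $L_t$ plus a centered function of $U_t$. ∎

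## Appendix C. Expanding the fitted recursion to order $T$

### C.1 A moment bound of growing order

**Lemma C.1.** *Let $U_1,\dots,U_T$ be i.i.d. with law $F$, let $F_T=\bigotimes_iF_{i,T}$, and put*
$$
\mathcal G=\Big\{\max_iT^{-1}\sum_t(1+|U_{it}|)^{2s}\le M\Big\}.
$$
*There is $C$ such that, for every even $p$, every $l\ge1$ with $pl\le T$, and every measurable $\varphi$ with $|\varphi(u_1,\dots,u_l)|\le w(u_1)^s\cdots w(u_l)^s$,*
$$
\Big\|\mathbf 1_{\mathcal G}\int\varphi\,d(F_T-F)^{\otimes l}\Big\|_{L^p}\le(Cpl/T)^{l/2}.
$$

*Proof.* We may take $\varphi$ real. Put $\bar l=pl$ and $z=(\bar l/T)^{1/2}\le1$. Give signed measures the total variation norm weighted by $(1+|u|)^s$ in each scalar coordinate. This norm is multiplicative under tensor products.

Fix a component $i$. Let $\xi_t$ be the point mass at $U_{it}$ minus $F_i$, so that
$$
\|\xi_t\|\le W_t:=(1+|U_{it}|)^s+\mathbb E(1+|U_{it}|)^s.
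$$
Introduce the damping factor $\Theta_i=\prod_te^{-z^2W_t^2}$, and define $\pi_k=\|\mathbb E[e^{-z^2W_t^2}\xi_t^{\otimes k}]\|$. Clearly $\pi_0\le1$. Since $\mathbb E\xi_t=0$ and $1-e^{-x^2}\le x$ for $x\ge0$, we have $\pi_1\le z\mathbb EW_t^2$. Since $(e^x-1-x)e^{-x^2}\le x^2$ for $x\ge0$, it follows that
$$
\sum_{k\ge0}\pi_kz^k/k!\le1+2z^2\mathbb EW_t^2.
$$

Expand $(F_{i,T}-F_i)^{\otimes k}$ over time indices and group equal indices. For $k\le\bar l$, independence gives
$$
\begin{aligned}
\big\|\mathbb E[\Theta_i(F_{i,T}-F_i)^{\otimes k}]\big\|
&\le\frac{k!}{T^k}\sum_{k_1+\dots+k_T=k}\ \prod_t\frac{\pi_{k_t}}{k_t!}\\
&\le\frac{k!}{(Tz)^k}(1+2z^2\mathbb EW_t^2)^T\le C^{\bar l}z^k.
\end{aligned} \tag{10}
$$
The last step uses $k\le\bar l=Tz^2$.

Now write each marginal as $F_i+(F_{i,T}-F_i)$. Up to permutations of coordinates, $(F_T-F)^{\otimes\bar l}$ is a sum of $(2^n-1)^{\bar l}$ terms of the form
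$$
\bigotimes_i\big\{(F_{i,T}-F_i)^{\otimes k_i}\otimes F_i^{\otimes(\bar l-k_i)}\big\},\qquad k_i\le\bar l,\quad \sum_ik_i\ge\bar l.
$$
With $\Theta=\prod_i\Theta_i$, independence across components and (10) yield $\|\mathbb E[\Theta(F_T-F)^{\otimes\bar l}]\|\le(Cz)^{\bar l}$.

Let $X$ be the integral in the statement. Then $X^p=\int\varphi^{\otimes p}d(F_T-F)^{\otimes\bar l}$ is nonnegative, and $\Theta\ge e^{-C\bar l}$ on $\mathcal G$. Therefore
$$
\mathbb E[\mathbf 1_{\mathcal G}X^p]\le e^{C\bar l}\,\mathbb E[\Theta X^p]\le(Cz)^{\bar l}.\qquad∎
$$

### C.2 Proof of Proposition 3.3

Normalize $\|f\|_{\mathcal L_s}\le1$ and write
$$
(N_\beta+\Delta_\beta)^k=N_\beta^k+\sum_{l<k}N_\beta^l\Delta_\beta N_\beta^{k-1-l}+E_{k,\beta}. \tag{11}
$$
Thus $E_{k,\beta}$ collects the products with at least two factors $\Delta_\beta$. Fix $x_0\in\mathsf Y$ and set
$$
X_k(\beta,x)=\frac{E_{k,\beta}f(x)-E_{k,\beta}f(x_0)}{V(x)^{s+1}}.
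$$

*Step 1: one parameter value and one state.* Under $\mathbb P_\beta$, the residuals $U_t(\beta)$ are i.i.d. with law $F$. Let $\mathcal G_\beta$ be the corresponding event from Lemma C.1.

Put $K_uf=f(g(\cdot,u;\beta))$. Then $\Delta_\beta=\int K_u(\hat F_\beta-F)(du)$ and $[K_uf]_s\le Cw(u)^s[f]_s$. There are $\binom kl$ products with $l$ factors $\Delta_\beta$. Each contributes to $X_k$ an integral against $(\hat F_\beta-F)^{\otimes l}$. By Lemma A.2, its deterministic kernel is bounded by $C^lr^{k-l}w(u_1)^s\cdots w(u_l)^s$. For $pk\le T$, Lemma C.1 gives
$$
\|\mathbf 1_{\mathcal G_\beta}X_k(\beta,x)\|_{L^p(\mathbb P_\beta)}\le\sum_{l=2}^k\binom klr^{k-l}(C_1pk/T)^{l/2},
$$
where $C_1\ge1$ does not depend on $p$, $k$, $\beta$ or $x$.

Let $\epsilon=(\rho-r)/3$, $\rho_1=r+2\epsilon$ and $c=\epsilon^2/(C_1p)$. For $k\le cT$, the sum is at most
$$
\frac{C_1pk}{\epsilon^2T}(r+\epsilon)^k\le C_pT^{-1}\rho_1^k. \tag{12}
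$$
The even integer $p$ is chosen in Step 3.

*Step 2: an exponentially fine net.* On $\mathcal A$, Lemma A.1 gives $C_2\ge1$, independent of $p$, such that
$$
|X_k(\beta,x)|\le C_2^k/V(x),\qquad |X_k(\beta,x)-X_k(\beta',x')|\le C_2^k(|\beta-\beta'|+|x-x'|)
$$
whenever $|x-x'|\le1$.

Put $\varepsilon_k=T^{-3/4}\rho^k$, $\theta_k=\varepsilon_k/C_2^k$ and $\mathcal B_T=\{|\beta-\beta_0|\le K/\sqrt T\}$. If $V(x)>1/\theta_k$, then $|X_k|\le\varepsilon_k$ on $\mathcal A$. For large $T$, the rest of $\mathcal B_T\times\mathsf Y$ has a deterministic $\theta_k$-net with at most $C\theta_k^{-d_*}$ points, where $d_*=2d+\dim\beta$.

*Step 3: change of measure.* Let $\mathcal E$ be the event that $\mathcal A$ holds, $\hat\beta\in\mathcal B_T$, and $\sup_{\mathcal B_T}d\mathbb P_{\beta_0}/d\mathbb P_\beta\le K'$. Choosing $K$ and then $K'$ large makes $\liminf_T\mathbb P(\mathcal E)$ arbitrarily close to one.

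Since $\mathcal A\subset\mathcal G_\beta$, every net point satisfies
$$
\mathbb P\big(\mathcal E,\ |X_k(\beta,x)|>\varepsilon_k\big)\le K'\,\mathbb P_\beta\big(\mathcal G_\beta,\ |X_k(\beta,x)|>\varepsilon_k\big).
$$
By (12) and Markov's inequality, the sum of these probabilities over all net points and all $k\le cT$ is at most
$$
CK'C_p^p\,T^{(3d_*-p)/4}\sum_{k\ge2}\big\{(C_2/\rho)^{d_*}(\rho_1/\rho)^p\big\}^k.
$$
Fix an even $p>3d_*$ for which the expression in braces is below one. This fixes $c$ independently of $f$, $K$ and $K'$, and the bound tends to zero. By Step 2, with probability tending to one,
$$
[E_{k,\hat\beta}f]_{s+1}\le2T^{-3/4}\rho^k\qquad\text{for all }k\le cT.
$$

*Step 4: the first-order terms.* By Lemma A.2 and (8), the middle term of (11), evaluated at $\hat\beta$ and applied to $f$, has $[\cdot]_{s+1}$ seminorm at most $O_{\mathbb P}(T^{-1/2})kr^k$. By Lemma A.2 and (4), the same bound holds for
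$$
(N_{\hat\beta}^k-N^k)f=\sum_{l<k}N^l(P_{\hat\beta}-P)N_{\hat\beta}^{k-1-l}f.
$$
Since $kr^k\le C\rho^k$, the proposition follows. ∎

## Appendix D. Proofs of the main results

### D.1 Long-horizon accuracy

*Proof of Theorem 3.4(a).* Apply Proposition 3.3 with a rate in $(r,\rho)$. Put $\bar k=\lfloor cT\rfloor$ and
$$
\hat S(z)=\sum_{k\le\bar k}z^k\hat N^k,\qquad S(z)=\sum_{k\ge0}z^kN^k.
$$
The second series is understood modulo constants, which $\eta$, $\hat\eta$ and $\nu_i$ annihilate. For $f\in\{a,\phi_1,\dots,\phi_m\}$, the proposition, Lemma A.2 and (8) give
$$
\sup_{|z|\le1/\rho}\Big\{|\hat\eta\hat Sf-\eta Sf|+\sum_i|\nu_i\hat Sf-\nu_iSf|\Big\}=O_{\mathbb P}(T^{-1/2}). \tag{13}
$$

Collect the $\phi_i$ in a row $\phi$ and the $\nu_i$ in a column $\nu$, and let $\Lambda=\operatorname{diag}(\lambda_i)$. Define the rational function
$$
\hat\Gamma(z)=\hat\eta\hat Sa+z(\hat\eta\hat S\phi)\,(I-z\Lambda\nu\hat S\phi)^{-1}\Lambda\,(\nu\hat Sa).
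$$
Without truncation, this is the Woodbury identity for the formal series $\hat\eta(I-z\hat P)^{-1}a$, because $\hat P=\hat N+\phi\Lambda\nu$. Truncation leaves the coefficients through degree $\bar k$ unchanged. The coefficient of $z^{h-1}$ is therefore $\hat\psi_h$ for $h\le cT$.

Since $S\phi=\phi$ and $\nu S=\nu$, the population counterpart is
$$
\Gamma(z)=\eta Sa+\sum_i\frac{\alpha_i\lambda_iz}{1-\lambda_iz}.
$$
By (13), $\det(I-z\Lambda\nu\hat S\phi)$ is within $O_{\mathbb P}(T^{-1/2})$ of $\prod_i(1-\lambda_iz)$ on $|z|\le1/\rho$.

Draw small disjoint circles around the points $1/\lambda_i$, inside this disc and not enclosing zero. By Rouché's theorem, with probability tending to one the determinant has one simple zero $1/\hat\lambda_i$ inside each circle and no other zero in the disc. The population zeros are simple, so $\hat\lambda_i-\lambda_i=O_{\mathbb P}(T^{-1/2})$. The determinant does not involve $(y,a,\delta)$.

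On the small circles and on $|z|=1/\rho$, we have $\hat\Gamma-\Gamma=O_{\mathbb P}(T^{-1/2})$. The residue theorem gives the stated decomposition for $h\le cT$, with
$$
\hat\alpha_i=-\hat\lambda_i\operatorname{Res}_{1/\hat\lambda_i}\hat\Gamma,\qquad \hat e_h=\frac1{2\pi \mathrm i}\oint_{|z|=1/\rho}\hat\Gamma(z)z^{-h}dz.
$$
The same formulas with $\Gamma$ give $\alpha_i$ and $e_h$ in (2). Subtracting the contour integrals proves part (a). ∎

*Proof of Theorem 3.4(b).* Choose $\max(r,|\lambda_1|,\dots,|\lambda_m|)<r'<\rho'<\bar\rho$. Assumption 3.1 also holds with $m=0$ and $r'$ in place of $r$. Part (a), applied with rate $\rho'$, then proves the claim for $h\le cT$. We may decrease $c$ so that one constant serves both parts. Proposition 3.3 also gives $[\hat P^{\bar k}a]_{s+1}=O_{\mathbb P}(\rho'^{\,\bar k})$.

By (7), $\int b^{s+1}d\hat F\to\mathbb Eb^{s+1}<1$ in probability. With probability tending to one, therefore, $\hat PV^{s+1}\le\kappa V^{s+1}+C$ for a fixed $\kappa<1$. On that event, $[\hat P^lf]_{s+1}\le C[f]_{s+1}$ for all $l$. By (8),
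$$
\sup_{h>cT}(|\hat\psi_h|+|\psi_h|)=O_{\mathbb P}(\rho'^{\,cT})=O_{\mathbb P}(T^{-1/2}\bar\rho^{\,cT}).\qquad∎
$$

### D.2 Gaussian limits and feasible intervals

We use the following approximation argument. Suppose $X_{T,H}\xrightarrow{d}\mathcal N(0,\sigma_H^2I)$ for each large $H$, and
$$
\lim_H\limsup_T\mathbb P(|X_T-X_{T,H}|>\epsilon)=0\qquad\text{for every }\epsilon>0.
$$
The Gaussian laws are then Cauchy in the Prokhorov metric. Hence $\sigma_H$ has a finite limit $\sigma$, and $X_T\xrightarrow{d}\mathcal N(0,\sigma^2I)$.

*Proof of Corollary 3.6.* For part (a), write
$$
\frac{\hat\psi_h}{\psi_h}=\Big(\frac{\hat\lambda_1}{\lambda_1}\Big)^{h-1}\frac{\hat\alpha_1+\hat e_h\hat\lambda_1^{1-h}}{\alpha_1+e_h\lambda_1^{1-h}}.
$$
The last denominator has modulus at least $|\alpha_1|/2$ for all $h$ beyond some $h_0$. Since $\rho<|\lambda_1|$, the numerator differs from it by $O_{\mathbb P}(T^{-1/2})$, uniformly in $h\le cT$. Thus, for $h_0\le h\le cT$,
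$$
\left|\frac{\sqrt T}{h}\log\Big|\frac{\hat\psi_h}{\psi_h}\Big|-\sqrt T\log\Big|\frac{\hat\lambda_1}{\lambda_1}\Big|\right|\le\frac{O_{\mathbb P}(1)}h.
$$
At fixed $h$, the first term is asymptotically normal with variance $\mathbb EZ_{h,t}^2/(h\psi_h)^2$, by (3) and the martingale central limit theorem. The approximation argument gives $\sqrt T\log|\hat\lambda_1/\lambda_1|\xrightarrow{d}\mathcal N(0,v^2)$. Taking $h=h_T$ proves the limit. The variance does not depend on $(y,a,\delta)$ because $\hat\lambda_1$ does not.

For part (b), Theorem 3.4(b) gives
$$
\sqrt T\sum_{H<h\le H_T}|\hat\psi_h-\psi_h|\le O_{\mathbb P}(1)(\bar\rho^H+H_T\bar\rho^{\,cT}).
$$
Also $\sqrt T\sum_{h>H_T}|\psi_h|\to0$. Apply the approximation argument to the sums over $h\le H$. ∎

*Proof of Corollary 3.7.* At fixed horizons, the martingale central limit theorem gives independent Gaussian limits with equal variances across blocks. The approximation argument extends this to the $B$ long-horizon statistics. Their $t$-ratio therefore converges to $t_{B-1}$. ∎

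### D.3 Sharpness

*Proof of Proposition 4.1.* Let $\mathsf C$ be the Cantor set of points $x=\sum_{l\ge1}2x_l3^{-l}$ with $x_l\in\{0,1\}$, and let $\oplus$ add digits modulo two. Take $\mathsf Y=\mathsf C\cup\{2\}$, $\mathsf U=\mathsf C$, the transient initial state $y=2$, and
$$
g(x,u)=x\oplus u\quad(x\in\mathsf C),\qquad g(2,u)=2u_1/3.
$$
The innovation digits are independent. The first equals zero with probability $3/4$, and the others are fair. The stationary law is Haar measure on $\mathsf C$, and the residual $Y_t\oplus Y_{t-1}$ equals $U_t$.

For a finite set $A$ of positive integers, let $\chi_A(x)=(-1)^{\sum_{l\in A}x_l}$. Set $a(2)=0$ and, on $\mathsf C$,
$$
a=-\sum_{A\ni1}7^{-\max A}\chi_A.
$$
Points that first differ at digit $l$ lie between $3^{-l}$ and $3^{1-l}$ apart, so $g$ is Lipschitz. So is $a$, because $2/7<1/3$.

On $\mathsf C$, $Pf$ depends only on the first digit, which gives Assumption 3.1(iii). For part (iv), take $\lambda_1=1/2$ and $\phi_1=\chi_{\{1\}}$, with $\phi_1(2)=1$. Let $\nu_1$ be $\chi_{\{1\}}$ times Haar measure. Then $N^2f$ is constant. The other conditions are immediate.

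Let $\hat p$ be the fraction of innovations with first digit zero. Put $\hat\theta=\hat p-\tau_{-\delta}(\hat p)$ and $\bar\chi_A=T^{-1}\sum_t\chi_A(U_t)$. Then $\hat\theta\to\theta=3/4-\tau_{-\delta}(3/4)>0$. The measure $\hat\eta$ puts mass $\hat\theta$ at $2/3$ and $-\hat\theta$ at $0$, and $\hat P\chi_A=\bar\chi_A\chi_A$ on $\mathsf C$. Hence
$$
\hat\psi_h=2\hat\theta\sum_{A\ni1}7^{-\max A}\bar\chi_A^{\,h-1},\qquad \psi_h=\frac{2\theta}7\,2^{1-h}\quad(h\ge2).
$$
Every term in the first sum is nonnegative for odd $h$. Its partial sums over $h$ are nonnegative as well.

Consider the $T\times2T$ binary matrix formed by digits $2,\dots,2T+1$ of the innovations. A union bound over nonzero row combinations shows that it has rank $T$ over $\mathbb F_2$ with probability at least $1-2^{-T}$. The column of first digits is then a sum of its columns. Thus $\bar\chi_A=1$ for some $A\ni1$ with $\max A\le2T+1$. This term contributes at least $(2\hat\theta/7)49^{-T}$ at every horizon, which proves (a).

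For (b), choose $L$ with $T\le3^L<3T$, and overwrite digit $L$ of each residual with its first digit. Each residual moves by at most $2/T$, and now $\bar\chi_{\{1,L\}}=1$. This term contributes $2\hat\theta7^{-L}$, which exceeds $T^{-2}$ with probability tending to one. ∎

*Proof of Proposition 4.2.* Let $\mathsf Y$ be the unit circle and $g(x,u)=xe^{2\pi iu}$. Give $U_t$ a $C^\infty$ density supported in $(-1/2,1/2)$, so that it can be recovered from successive states. Take
$$
a(e^{2\pi i\vartheta})=\sum_{k\ne0}k^{-4}e^{2\pi ik\vartheta}.
$$
The operator $P$ is convolution with a smooth density, and some convolution power of that density is bounded below on the circle. The assumptions therefore hold with $m=0$.

Put $\hat\varphi_k=\int e^{2\pi iku}d\hat F$ and $\hat d_k=\int e^{2\pi iku}d(\hat F^\delta-\hat F)$. Taking the $k$th Fourier coefficient in the initial state gives
$$
\sup_y|\hat\psi_h|\ge k^{-4}|\hat d_k|\,|\hat\varphi_k|^{h-1}. \tag{14}
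$$

The largest observation enters $\hat d_k$ with weight $\varpi=1-\gamma(1-1/T)-1/T$, which is at least $1/T$ for large $T$. When $U_t$ is the largest, $\hat d_k=A_t+\varpi e^{2\pi ikU_t}$, where $A_t$ depends only on the other observations. The density of $kU_t$ modulo one is bounded uniformly in $k\ge1$. Conditioning on the other observations and summing over $t$ gives $\mathbb P(|\hat d_k|\le\epsilon)\le CT^2\epsilon$. With probability $1-O(1/T)$, therefore, $|\hat d_k|\ge T^{-3}k^{-2}$ for all $k\ge1$.

For $h\ge64T$, let $Q=\lceil(h/T)^{1/2}\rceil\ge8$. Dirichlet's simultaneous approximation theorem gives $1\le k\le Q^T$ such that every $kU_t$ is within $1/Q$ of an integer. Then
$$
|\hat\varphi_k|\ge\cos(2\pi/Q)\ge e^{-4\pi^2/Q^2}.
$$
By (14),
$$
\sup_y|\hat\psi_h|\ge T^{-3}Q^{-6T}e^{-4\pi^2T}\ge(T/h)^{CT}.\qquad∎
$$

## References

Alon, N. and Roichman, Y. (1994). Random Cayley graphs and expanders. *Random Structures & Algorithms*, 5, 271–284.

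Ferré, D., Hervé, L. and Ledoux, J. (2013). Regular perturbation of V-geometrically ergodic Markov chains. *Journal of Applied Probability*, 50, 184–194.

Franke, J., Kreiss, J.-P., Mammen, E. and Neumann, M. H. (2002). Properties of the nonparametric autoregressive bootstrap. *Journal of Time Series Analysis*, 23, 555–585.

Gouriéroux, C. and Lee, Q. (2023). Nonlinear impulse response functions and local projections. arXiv:2305.18145.

Guo, M., Bai, Z. and An, H. Z. (1999). Multi-step prediction for nonlinear autoregressive models based on empirical distributions. *Statistica Sinica*, 9, 559–570.

Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics*, 28, 453–468.

Keller, G. and Liverani, C. (1999). Stability of the spectrum for transfer operators. *Annali della Scuola Normale Superiore di Pisa*, 28, 141–152.

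Koop, G., Pesaran, M. H. and Potter, S. M. (1996). Impulse response analysis in nonlinear multivariate models. *Journal of Econometrics*, 74, 119–147.

Meyn, S. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd edition. Cambridge University Press.

Minsker, S. (2022). U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. arXiv:2202.11842.

Rudolf, D. and Schweizer, N. (2018). Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli*, 24, 2610–2639.

Tao, T. (2013). Outliers in the spectrum of iid matrices with bounded rank perturbations. *Probability Theory and Related Fields*, 155, 231–263.

Vianna, G. (2026). Bandwidth-free inference for recursive nonlinear impulse response functions. arXiv:2608.02943.

von Mises, R. (1947). On the asymptotic distribution of differentiable statistical functions. *Annals of Mathematical Statistics*, 18, 309–348.

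Wu, K. and Politis, D. N. (2023). Bootstrap prediction inference of non-linear autoregressive models. arXiv:2306.04126.
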